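\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\EI}{\textnormal{\textsc{EI}}}
\newcommand{\LM}{\textnormal{\textsc{LM}}}
\newcommand{\defproblem}[3]{\par\medskip\noindent\fbox{\begin{minipage}{0.97\textwidth}
\textsc{#1}\\ \textbf{Input:} #2\\ \textbf{Task:} #3\end{minipage}}\par\medskip}

\title{Eliminating Majority Illusions on Minor-Free Networks:\\ A Gap-ETH-Tight Approximation Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent of a social network is under \emph{majority illusion} if most of its neighbours hold the opinion that is in the minority overall. Fioravantes et al.\ (AAMAS 2025) studied how to remove all illusions by changing as few opinions as possible. For planar networks they gave a $(1+\eps)$-approximation with running time $n^{\Oh(1/\eps)}$.

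We give a deterministic $(1+\eps)$-approximation whose running time is $2^{\Oh(1/\eps)}$ times a polynomial in the input size. It applies to $K_h$-minor-free networks for every fixed $h$, and it allows an arbitrary non-negative price for influencing each agent. The degree of the polynomial depends on neither $h$ nor $\eps$. The same holds for weighted total vector domination with unbounded demands. Assuming Gap-ETH, the factor $2^{\Oh(1/\eps)}$ cannot be improved to $2^{o(1/\eps)}$, even for unit prices and planar bipartite networks.
\end{abstract}

\section{Introduction}

People estimate public opinion from the opinions of their contacts. When a few well-connected agents hold a minority view, many others may take that view to be the prevailing one. Lerman, Yan and Wu~\cite{LYW} named this effect \emph{majority illusion}. It matters whenever agents act on what they believe to be the norm, as in elections or vaccination campaigns.

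One remedy is to change the links of the network, as studied by Grandi et al.~\cite{Grandi} and Dippel et al.~\cite{Dippel}. Another is to persuade some agents to adopt the majority opinion. Fioravantes et al.~\cite{source} formalised the second remedy as the \textsc{Eliminating Illusion} problem (\EI{} for short). They showed that it is $\mathsf{NP}$-hard on planar graphs and $\mathsf{XNLP}$-hard parameterised by pathwidth. They also combined Baker's layering~\cite{Baker} with an exact dynamic programme to obtain a $\mathsf{PTAS}$ for planar graphs, with running time $n^{\Oh(1/\eps)}$. Jana and Roy~\cite{JR} carried this scheme over to directed planar networks and other thresholds, with the same running time. Since the problem is hard parameterised by pathwidth, one cannot expect to remove $1/\eps$ from the exponent of $n$ by a faster general exact algorithm on tree decompositions.

\paragraph*{Related domination problems.}
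\EI{} is closely related to \textsc{Total Vector Domination}~\cite{CMV,IOU}, where each vertex demands a given number of selected neighbours. For bounded demands and unit weights, local search is a $\mathsf{PTAS}$ on classes of polynomial expansion~\cite{HQ}. Dvo\v{r}\'ak's thin overlays~\cite{Dvorak} give an efficient scheme for \textsc{Dominating Set} on proper minor-closed classes. Large demands can be handled approximately by rounding the counters of a dynamic programme, as proposed by Lampis~\cite{Lampis}. Chu and Lin~\cite{CL} obtained approximation schemes parameterised by treewidth that violate no constraint, for unweighted \textsc{Capacitated Vertex Cover} and \textsc{Vector Dominating Set}. In the latter problem a selected vertex is released from its own demand, which is not so in \EI. Lampis and Vasilakis~\cite{LV} combined the first of these schemes with layering, and approximate planar \textsc{Capacitated Vertex Cover} in time $(1/\eps)^{\Oh(1/\eps)}n^{\Oh(1)}$.

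\paragraph*{Our Contribution.}
Our main result (Theorem~\ref{thm:main}) is a deterministic approximation scheme for weighted \EI{} on $K_h$-minor-free graphs. Its running time is $2^{\Oh_h(1/\eps)}$ times a polynomial of absolute degree. Thus it extends the scheme of~\cite{source} to weights and to all proper minor-closed classes, and it replaces $n^{\Oh(1/\eps)}$ by a single-exponential function of $1/\eps$ times a fixed polynomial. Under Gap-ETH this dependence on $\eps$ is optimal already for unweighted planar instances (Theorem~\ref{thm:lower}). The scheme also covers weighted \textsc{Total Vector Domination} and the directed problems of~\cite{JR} on the same graph classes. We have not tried to optimise the constants, which are large.

Layering followed by uniform rounding spends about $\log(1/\eps)$ bits on each of about $1/\eps$ counters. To avoid the logarithm, we split the graph recursively by separators and let the accuracy of each counter grow as the recursion proceeds (Theorem~\ref{thm:list}). We then show that a counter stored with few bits can be repaired at a proportionally small price, whatever the weights (Theorem~\ref{thm:dp}). The proof does not use the graph minor structure theorem.

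Several ingredients come from earlier work. Paying for duplicated vertices is the idea behind~\cite{Baker,Dvorak}, and rounding and repairing counters follows~\cite{Lampis,CL}. Controlling the boundaries of pieces during recursive separation goes back to Frederickson~\cite{Fred}. A variable accuracy was used to obtain a Gap-ETH-tight scheme for Euclidean TSP in~\cite{KNW}. Separators with vertex costs were studied by Djidjev~\cite{Djidjev} for planar graphs. Recently, weighted treewidth of minor-free graphs was used to remove a logarithm from the exponent of an exact algorithm for \textsc{Capacitated Dominating Set}~\cite{WTW}.

\section{Preliminaries}

A network is a simple graph $G=(V,E)$ on $n\ge2$ vertices with a labelling $f\colon V\to\{0,1\}$ in which $0$ is the strict majority. A vertex is \emph{under illusion} if more than half of its neighbours have label~$1$.

\defproblem{Weighted Eliminating Illusion}
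{A graph $G=(V,E)$, a labelling $f$ and weights $w\colon V\to\mathbb{Q}_{\ge0}$.}
{Find a labelling $f'$ with no vertex under illusion that minimises the total weight of the vertices $v$ with $f'(v)\ne f(v)$.}

\EI{} is the case of unit weights. For a numerical function $g$ on vertices we write $g(X)=\sum_{x\in X}g(x)$, and $\|g\|$ denotes its Euclidean norm. Logarithms are binary. A subscript, as in $\Oh_h$, shows what the hidden constant depends on. The degrees of all polynomials in our running times are absolute constants.

\paragraph*{Minors and orientations.}
By Mader's theorem~\cite{Mader}, for every $h$ there is a positive integer $d=d(h)$ such that every non-empty $K_h$-minor-free graph has a vertex of degree at most $d$; one may take $d=2^h$. Repeatedly removing such a vertex gives an orientation with all outdegrees at most $d$. In particular, such a graph has at most $d$ times as many edges as vertices. We fix one such orientation of the input graph. We write $N^+(v)$ and $N^-(v)$ for the sets of out- and in-neighbours of $v$, use square brackets when $v$ itself is included, and put $N^+[A]=\bigcup_{v\in A}N^+[v]$. The set of all neighbours of $A$ outside $A$ is $N(A)$.

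\paragraph*{Approximation.}
An $\mathsf{EPTAS}$ computes, for each $\eps\in(0,1]$, a solution of weight at most $1+\eps$ times the optimum, in time bounded by a function of $\eps$ times a fixed polynomial. We use \emph{Gap-ETH}~\cite{Dinur,MR} in the following form. There are constants $\beta,\gamma,\Delta>0$ for which no $\Oh(2^{\beta M})$-time algorithm can do this: given a 3-CNF formula with $M$ clauses and at most $\Delta$ occurrences of each variable, distinguish the case that it is satisfiable from the case that every assignment violates at least $\gamma M$ clauses. The bound on occurrences comes from the linear-size reduction of~\cite{PY}.

\section{Connection to multicover}

Our algorithm solves the following more general problem.

\defproblem{Local Multicover (LM)}
{A graph $G=(V,E)$, weights $w\colon V\to\mathbb{Q}_{\ge0}$ and, for every $v\in V$, a \emph{scope} $\Gamma(v)\subseteq N[v]$ and an integer \emph{demand} $0\le\mu(v)\le|\Gamma(v)|$.}
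{Find a set $S\subseteq V$ of minimum weight with $|S\cap\Gamma(v)|\ge\mu(v)$ for all $v\in V$.}

A set $S$ \emph{satisfies} $v$ if $|S\cap\Gamma(v)|\ge\mu(v)$. It is a \emph{solution} if it satisfies every vertex.

\begin{lemma}\label{lem:reduction}
Weighted \EI{} reduces in polynomial time to \LM{} on the same weighted graph, preserving approximation ratios.
\end{lemma}
\begin{proof}
Put $\Gamma(v)=N(v)\cap f^{-1}(1)$ and $\mu(v)=\max\{0,|\Gamma(v)|-\lfloor |N(v)|/2\rfloor\}$. If $S$ is a solution, then giving label $0$ to all of $S$ costs at most $w(S)$ and leaves each $v$ with at most $\lfloor |N(v)|/2\rfloor$ neighbours labelled $1$. Conversely, if $f'$ causes no illusion, then $\{v: f(v)=1,\ f'(v)=0\}$ is a solution whose weight is at most the cost of $f'$.
\end{proof}

\textsc{Total Vector Domination} is the case $\Gamma(v)=N(v)$, and \textsc{Dominating Set} is the case $\Gamma(v)=N[v]$, $\mu\equiv1$. In the directed problems of~\cite{JR}, each agent observes some of its neighbours, and a prescribed fraction of these must end up with label $0$. This is \LM{} on the underlying graph, with $\Gamma(v)$ the set of observed neighbours labelled $1$.

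\section{Faster schemes are unlikely}

We first determine what running time one can hope for. The argument follows the usual pattern for planar approximation schemes (see Marx~\cite{Marx}) and uses the switch gadget of~\cite{source}.

\begin{theorem}\label{thm:lower}
Assuming Gap-ETH, \EI{} has no approximation scheme with running time $2^{o(1/\eps)}n^{\Oh(1)}$, even on planar bipartite graphs.
\end{theorem}
\begin{proof}
Take a formula as in Gap-ETH. Let $G_0$ have one vertex per occurrence of a literal, two occurrences being adjacent if they share a clause or are complementary. This graph has $n_0\le3M$ vertices and $\Oh(M)$ edges. Its independence number is the largest number of simultaneously satisfiable clauses. So its vertex cover number $\mathsf{vc}(G_0)$ is $n_0-M$ in the satisfiable case and at least $n_0-M+\gamma M$ in the other case.

Draw $G_0$ with $\nu=\Oh(M^2)$ crossings, each involving two edges. Garey, Johnson and Stockmeyer~\cite{GJS} gave a gadget of constant size such that replacing every crossing by it yields a planar graph $G_1$ with $\mathsf{vc}(G_1)=\mathsf{vc}(G_0)+13\nu$. Give label $1$ to the vertices of $G_1$. Subdivide each edge once, attach a leaf to each subdivision vertex, and add $|V(G_1)|+1$ isolated vertices. All new vertices get label $0$. The resulting network is planar and bipartite. Only the subdivision vertices are under illusion, and each needs one end of its edge to be relabelled. Hence the optimum is $\mathsf{vc}(G_1)$.

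Let $k=n_0-M+13\nu$, so that $k\le CM^2$ for a constant $C$. The optimum is either $k$ or at least $k+\gamma M$. For $\eps=\gamma/(2CM)$ we have $(1+\eps)k<k+\gamma M$. The supposed scheme would therefore distinguish the two cases in time $2^{o(M)}$.
\end{proof}

\section{Structure of minor-free networks}

Throughout this section $G$ is $K_h$-minor-free. We construct the decompositions on which our dynamic programme will run. They do not depend on the weights, scopes or demands.

\subsection*{Separators with costs}

The first lemma is a version with vertex costs of the separator theorem of Alon, Seymour and Thomas~\cite{AST}; compare~\cite{Djidjev,WTW}. We claim no novelty for it, and include a proof along the lines of~\cite{AST} for completeness.

\begin{lemma}\label{lem:sep}
Given $c\colon V\to\mathbb{Q}_{>0}$ and $\psi\colon V\to\mathbb{Q}_{\ge0}$, one can find in polynomial time a set $Z$ with $c(Z)\le h^2\|c\|$ such that every component $C$ of $G-Z$ has $\psi(C)\le\psi(V)/2$.
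\end{lemma}
\begin{proof}
Let $r=\|c\|$, so that $c(v)\le r$ for all $v$. Call a set $X$ \emph{heavy} if $\psi(X)>\psi(V)/2$. Any two heavy sets intersect. We maintain a heavy connected set $A$ and disjoint, connected, pairwise adjacent sets $C_1,\dots,C_s\subseteq V\setminus A$ such that
\[
N(A)\subseteq C_1\cup\dots\cup C_s\qquad\text{and}\qquad c(N(A)\cap C_i)\le hr\ \text{ for all }i.
\]
As $G$ is $K_h$-minor-free, $s\le h-1$. Initially $s=0$ and $A$ is the heavy component of $G$; if there is none, we return $\emptyset$. Each round either stops or shrinks $A$.

A round begins by discarding the sets $C_i$ with no neighbour in $A$. For each remaining $i$ and each $v\in A$, let $\ell_i(v)$ be the least cost of a path in $G[A]$ from $N(C_i)\cap A$ to $v$, not counting the cost of $v$. For $\theta\in(0,r]$ put
\[
D_i=\{v\in A:\ell_i(v)<\theta\},\qquad L_i=\{v\in D_i:\theta\le\ell_i(v)+c(v)\}.
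\]
Then $D_i$ contains $N(C_i)\cap A$, the set $C_i\cup D_i$ is connected, and no edge joins $D_i\setminus L_i$ to $A\setminus D_i$. For uniformly random $\theta$, a vertex $v$ lies in $L_i$ with probability at most $c(v)/r$. So for each $i$ we can fix $\theta$ with $c(L_i)\le r$, by trying the $\Oh(n)$ essentially different values.

Suppose that $G[A\setminus D_i]$ has a heavy component $A'$ for some $i$. We replace $A$ by $A'$ and $C_i$ by $C_i\cup D_i$. The invariant is preserved because $N(A')\cap(C_i\cup D_i)\subseteq L_i$.

Otherwise let $Z=N(A)\cup L_1\cup\dots\cup L_s$, which costs at most $(h-1)(h+1)r$. If $G-Z$ has no heavy component, return $Z$. If it has one, then this component meets $A$ and hence lies in $A$. It lies in no $A\setminus D_i$, so it lies in every $D_i\setminus L_i$. Take one of its vertices $x$. For each $i$, a path in $G[A]$ of total cost less than $r$ joins $x$ to $N(C_i)$. The union $C$ of $\{x\}$ and these paths costs at most $hr$. If $G[A\setminus C]$ has a heavy component, it becomes the new $A$ and we add $C_{s+1}=C$. If not, we return $N(A)\cup C$, which costs at most $h^2r$ and leaves no heavy component.
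\end{proof}

We need separators that keep each closed out-neighbourhood on one side. Put $\kappa=h^2(d+1)(d^2+1)$.

\begin{lemma}\label{lem:split}
Let $A\subseteq V$, $U=N^+[A]$, $c\colon U\to\mathbb{Q}_{>0}$ and $\psi\colon U\to\mathbb{Q}_{\ge0}$. In polynomial time one can find a partition $A=A_1\cup A_2$, with parts possibly empty, and a set $Z\subseteq U$ such that
\[
N^+[A_1]\cap N^+[A_2]\subseteq Z,\qquad c(Z)\le\kappa\|c\|,\qquad \psi(N^+[A_i]\setminus Z)\le\tfrac23\psi(U)\quad(i=1,2).
\]
\end{lemma}
\begin{proof}
Call two distinct vertices \emph{linked} if both lie in $N^+(v)$ for some $v\in A$, and fix one such $v$ as the \emph{witness} of the pair. Let $X\subseteq U$. At most $d|X|$ vertices outside $X$ witness a pair inside $X$. Indeed, choose one pair for each such witness and contract the witness into a member of its pair; this gives a minor on $X$ with a distinct edge for each witness. A vertex witnesses at most $\binom d2$ pairs, so $X$ contains at most $(d+1)\binom d2|X|\le d^3|X|$ linked pairs. Applying this to $X=\{x:c(x)^2>s\}$ and integrating over $s>0$ gives
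\[
\sum_{\{x,y\}\text{ linked}}\min\{c(x),c(y)\}^2\le d^3\|c\|^2 .
\]
For $v\in U$, let $c'(v)$ be the maximum of $c(v)$ and of the values $\min\{c(x),c(y)\}$ over the pairs witnessed by $v$. Then $\|c'\|^2\le(1+d^3)\|c\|^2$. Apply Lemma~\ref{lem:sep} to $G[U]$, $c'$ and $\psi$, obtaining $Z'$. Form $Z$ by adding to $Z'$, for every $v\in Z'\cap A$, all $x\in N^+(v)$ with $c(x)\le c'(v)$. Then $c(Z)\le(d+1)c'(Z')\le\kappa\|c\|$.

If the witness of a pair is in $Z'$, then the cheaper member of the pair is in $Z$. So two linked vertices outside $Z$ lie in the same component of $G[U]-Z'$. The same is true of two adjacent vertices outside $Z$. Hence, for each $v\in A$, the set $N^+[v]\setminus Z$ is empty or lies within a single component.

Divide the components into two groups, each of $\psi$-value at most $\frac23\psi(U)$. To do so, add components to the first group in non-increasing order of $\psi$ until it reaches $\frac13\psi(U)$ or none remain. Put $v$ in $A_i$ if $N^+[v]\setminus Z$ lies in group $i$, choosing arbitrarily when this set is empty.
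\end{proof}

\subsection*{Hierarchies}

A \emph{hierarchy} is a rooted tree, in which every internal node $t$ has two children $t_1,t_2$, with the following data.
\begin{itemize}
\item Each node $t$ has a non-empty set $A_t\subseteq V$. At the root $A_t=V$, and $A_{t_1},A_{t_2}$ partition $A_t$. We write $V_t=N^+[A_t]$ and, for internal $t$, $X_t=V_{t_1}\cap V_{t_2}$.
\item Each node has a \emph{boundary} $B_t\subseteq V_t$, and each internal node has a set $Y_t\subseteq X_t\setminus B_t$ of vertices \emph{severed at $t$}. The root has empty boundary, and
\[
B_{t_i}=V_{t_i}\cap\bigl(B_t\cup(X_t\setminus Y_t)\bigr).
\]
\item For internal $t$, each $x\in B_t$ has an integer \emph{accuracy} $b_t(x)\ge0$.
\end{itemize}
Informally, the two sides of a split exchange no information about a severed vertex, while a boundary vertex $x$ is tracked with relative error about $2^{-b_t(x)}$. Accordingly, the \emph{loss} of $x$ is
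\[
\lambda(x)=|\{t:x\in Y_t\}|+\sum_{t:\,x\in B_t}2^{-b_t(x)},
\]
where $t$ ranges over internal nodes. There are fewer than $n$ of these, so $\lambda(x)\le n$. For an integer $q\ge1$, the \emph{$q$-width} of the hierarchy is the largest of the numbers $|V_t|$ for leaves $t$ and $\sum_{x\in B_t}\min\{q,1+b_t(x)\}$ for internal nodes $t$. Its \emph{height} is the maximum of the depth of the tree and of all accuracies.

We first make the loss small on average with respect to one given measure on the vertices.

\begin{lemma}\label{lem:one}
Let $m,q\ge1$ be integers and let $e\colon V\to\{0,\dots,m\}$ satisfy $\sum_x2^{-e(x)}\le1$. In time polynomial in $n,m,q$ one can compute a hierarchy of $q$-width $\Oh_h(q)$ and height at most $5(m+q)$ with
\[
\sum_{x\in V}2^{-e(x)}\lambda(x)\le 520/q .
\]
\end{lemma}
\begin{proof}
Put $\Lambda=208\kappa$ and $p=\Lambda q$. For integers $j\ge0$ define
\[
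c_j(x)=\begin{cases}2^{\,j-e(x)}&\text{if }j<e(x),\\ \min\{q,\,1+j-e(x)\}&\text{if }j\ge e(x),\end{cases}
\qquad
\Psi_j(t)=\sum_{x\in V_t}c_j(x)^2+q\,c_j(B_t).
\]
We have $0<c_j\le q$ and $c_{j+1}\le2c_j$. If $j\ge i\ge e(x)$, then $c_j(x)\le(1+j-i)c_i(x)$. From $\sum_{k\ge1}2^{-k}=1$, $\sum_{k\ge0}(1+k)^22^{-k}=12$ and $\sum_{k\ge0}(1+k)2^{-k}=4$ we get
\begin{equation}\label{eq:series}
\sum_{j\ge0}2^{-j}c_j(x)^2\le13\cdot2^{-e(x)},\qquad
\sum_{j\ge i}2^{-j}c_j(x)\le4\cdot2^{-i}c_i(x)\quad\text{for }i\ge e(x).
\end{equation}

\noindent\textbf{Construction.}
Start with the root alone, for which $\Psi_0\le1$, and run phases $j=1,\dots,m+q$. In phase $j$, as long as some leaf $t$ has $\Psi_j(t)>p^2$, split it as follows. Apply Lemma~\ref{lem:split} to $A_t$ with costs $c_j$, taking for $\psi(x)$ the contribution of $x$ to $\Psi_j(t)$. The two parts become $A_{t_1}$ and $A_{t_2}$. Set
\[
Y_t=\{x\in X_t:e(x)>j\},\qquad b_t(x)=j-e(x)\quad(x\in B_t).
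\]
A vertex $x$ can enter a boundary only from phase $e(x)$ on. Thus $Y_t\cap B_t=\emptyset$ and $0\le b_t(x)\le m+q$.

Consider one split. Write $\Psi=\Psi_j(t)$, and let $Z\supseteq X_t$ be the set given by Lemma~\ref{lem:split}, so that $c_j(Z)\le\kappa\sqrt\Psi$. A vertex of $V_{t_i}\setminus Z$ contributes equally to $\Psi_j(t_i)$ and $\Psi_j(t)$. A vertex $x\in Z$ contributes at most $2q\,c_j(x)$ to $\Psi_j(t_i)$. Since $2q\kappa=p/104<\sqrt\Psi/104$,
\[
\Psi_j(t_i)\le\tfrac23\Psi+2q\kappa\sqrt\Psi\le\tfrac34\Psi .
\]
Also $\Psi_j(t_1)+\Psi_j(t_2)\ge\Psi$. Hence $\Psi_j(t_i)\ge\Psi/4>p^2/4$ for both children. In particular both parts are non-empty, and there are fewer than $n$ splits in total.

\smallskip\noindent\textbf{Width and height.}
At the start of phase $j$, every leaf has $\Psi_j\le4\Psi_{j-1}\le4p^2$. As $4(3/4)^5<1$, each phase adds at most five to the depth. Moreover, every node $t$ split in phase $j$ has $\Psi_j(t)\le4p^2$, and therefore
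\begin{equation}\label{eq:sizes}
c_j(X_t)\le2\kappa p,\qquad c_j(B_t)\le4p^2/q=4\Lambda p=4\Lambda^2q .
\end{equation}
For $x\in B_t$ we have $c_j(x)=\min\{q,1+b_t(x)\}$. Finally $c_{m+q}\equiv q$, so each final leaf has $|V_t|\le\Lambda^2$. The $q$-width is thus at most $4\Lambda^2q$.

\smallskip\noindent\textbf{Number of splits.}
Let $s_j$ be the number of splits in phase $j$, and let $\sigma=\sum_j2^{-j}s_j$. At the end of phase $j$, at least $s_j$ of the leaves were created in that phase, and each of them has $\Psi_j>p^2/4$. We bound the sum of $\Psi_j$ over all leaves at that moment by telescoping from the root. For a node $t$ split in a phase $i\le j$,
\[
\Psi_j(t_1)+\Psi_j(t_2)-\Psi_j(t)\le g_j(t):=\sum_{x\in Y_t}c_j(x)^2+3q\,c_j(X_t\setminus Y_t).
\]
Indeed, a vertex outside $X_t$ adds nothing, a vertex of $Y_t$ adds $c_j(x)^2$, and any other vertex of $X_t$ adds at most $c_j(x)^2+2q\,c_j(x)$. Consequently
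\begin{equation}\label{eq:count}
\frac{p^2}{4}s_j\le\sum_{x\in V}c_j(x)^2+\sum_{t\text{ split in a phase }\le j}g_j(t).
\end{equation}
If $t$ is split in phase $i$, then $2^{-e(x)}=2^{-i}c_i(x)$ for $x\in Y_t$. So \eqref{eq:series} and \eqref{eq:sizes} give
\[
\sum_{j\ge i}2^{-j}g_j(t)\le13q\,2^{-i}c_i(X_t)\le26q\kappa p\,2^{-i}=\frac{p^2}{8}2^{-i}.
\]
Multiplying \eqref{eq:count} by $2^{-j}$ and summing over the phases yields $p^2\sigma/4\le13+p^2\sigma/8$. That is, $\sigma\le104/p^2$.

\smallskip\noindent\textbf{Loss.}
A node $t$ split in phase $j$ contributes to $\sum_x2^{-e(x)}\lambda(x)$ exactly
\[
\sum_{x\in Y_t}2^{-e(x)}+2^{-j}|B_t|\le2^{-j}\bigl(c_j(X_t)+c_j(B_t)\bigr)\le5\Lambda p\,2^{-j}.
\]
The total is at most $5\Lambda p\sigma\le520\Lambda/p=520/q$.
\end{proof}

The measure that we would like to use depends on an optimal solution, which we do not know. The multiplicative weights method~\cite{AHK} provides a list of hierarchies that serves all measures at once.

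\begin{theorem}\label{thm:list}
Let $G$ be $K_h$-minor-free, let $m=2\lceil\log n\rceil$, and let $q$ be a positive multiple of $4096$. In time polynomial in $n$ and $q$ one can compute a list of hierarchies, each of $q$-width $\Oh_h(q)$ and height at most $5(m+q)$, such that the loss of every vertex, averaged over the list, is at most $4096/q$.
\end{theorem}
\begin{proof}
Start with $y(x)=1$ for all $x$, and perform $R=nmq/4096$ rounds. We will have $y(x)\ge1$ and $y(V)\le2^m$ throughout. In each round put $e(x)=\lceil\log(y(V)/y(x))\rceil\in\{0,\dots,m\}$, so that
\[
2^{-e(x)}\le y(x)/y(V)\le2\cdot2^{-e(x)}.
\]
Append the hierarchy of Lemma~\ref{lem:one} to the list, and multiply each $y(x)$ by $1+\lambda(x)/n$, where $\lambda$ is its loss function. This multiplies $y(V)$ by at most $1+1040/(qn)$. So during all $R$ rounds
\[
y(V)\le n\exp(1040m/4096)\le2^{m/2}\cdot2^{m/2},
\]
as required. Since $1+s\ge2^s$ for $s\in[0,1]$, and $y(x)\le2^m$ at the end, the losses of $x$ add up to at most $nm$. Their average is at most $nm/R=4096/q$. All values $y(x)$ are rationals of polynomial length.
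\end{proof}

\section{An \textsf{EPTAS} for minor-free graphs}

Fix an instance $\mathcal I$ of \LM, of encoding length $|\mathcal I|$, and an orientation with outdegrees at most $d$. We divide each scope into
\[
H(v)=\Gamma(v)\cap N^+[v]\qquad\text{and}\qquad I(v)=\Gamma(v)\cap N^-(v).
\]
The set $H(v)$ has at most $d+1$ vertices, so we can count in it exactly. The set $I(v)$ may be large, but each vertex belongs to at most $d$ such sets. We may therefore charge errors at $v$ to the weight that an optimal solution spends in $I(v)$. The next lemma selects the values to which a counter is rounded up.

\begin{lemma}\label{lem:round}
Let $v\in V$ and $J\subseteq I(v)$, and let $b\ge0$ and $q\ge1$ be integers. There is a set $Q\subseteq\{0,\dots,|J|\}$ with
\[
|Q|\le d+3+\min\{4^b,\,b2^{q+1}\},
\]
computable in time polynomial in this bound, $q$ and $|\mathcal I|$, with the following property. For every solution $O$ and every set $S$ with $|S\cap J|\ge|O\cap J|$, there is a set $S'$ with
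\[
w(S')\le2^{-b}w(O\cap I(v))+2^{-q}w(O\cap J)
\]
such that $S\cup S'$ satisfies $v$, or $|(S\cup S')\cap J|\ge k\ge|O\cap J|$ for some $k\in Q$.
\end{lemma}
\begin{proof}
Put $\delta=2^{-b}$ and $\eta=2^{-q}$. Let $P$ consist of the $\max\{0,\mu(v)-d-1\}$ cheapest vertices of $I(v)$, and let $L=w(P)$ and $\ell=|P\cap J|$. Every solution $O$ contains at least $|P|$ vertices of $I(v)$, so $L\le w(O\cap I(v))$.

Let $F(k)$ be the total weight of the $k$ cheapest vertices of $J$. A set with exactly $k<|J|$ vertices in $J$ misses one of the $k+1$ cheapest, whose weight is at most $F(k+1)-F(k)$. Hence, for $a\le k\le|J|$, any set with at least $a$ vertices in $J$ can be extended to one with at least $k$ by adding weight at most $F(k)-F(a)$.

Define $\theta_0=0$ and $\theta_{i+1}=(1+\eta)\theta_i+\delta$, and let $r$ be the first index with $\theta_r\ge1/\delta$. For $i\ge1$ we have $\theta_i\ge i\delta$ and $\theta_i\ge\delta(1+\eta)^{i-1}\ge\delta2^{\eta(i-1)}$. Thus $r\le1+\min\{4^b,b2^{q+1}\}$. Let $Q$ consist of the numbers
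\[
k_i=\max\{k\le|J|:F(k)\le\theta_iL\}\qquad(0\le i\le r)
\]
and of those among $\ell+1,\dots,\ell+d+1$ that are at most $|J|$.

Let $a=|O\cap J|$, so that $F(a)\le w(O\cap J)$. Suppose first that $F(a)\le L/\delta$, and take the least $i$ with $F(a)\le\theta_iL$. Then $k_i\ge a$. If $i=0$, then $F(k_i)=0$. Otherwise
\[
F(k_i)\le(1+\eta)\theta_{i-1}L+\delta L\le(1+\eta)F(a)+\delta L .
\]
In both cases, extending $S$ to at least $k_i$ vertices of $J$ costs at most $\delta L+\eta F(a)$, as required.

Suppose now that $F(a)>L/\delta$. Since $F(\ell)\le L$, we have $a>\ell$. If $a\le\ell+d+1$, then $a\in Q$ and we take $S'=\emptyset$. Otherwise $S$ contains at least $d+1$ vertices of $J\setminus P$. Then $S\cup P$ satisfies $v$, and we take $S'=P$, of weight $L<\delta F(a)\le\delta\,w(O\cap I(v))$.
\end{proof}

\begin{theorem}\label{thm:dp}
Given an instance $\mathcal I$ of \LM, an orientation with outdegrees at most $d$, and a hierarchy of $q$-width $\omega$ and height at most $z\le2^q$, one can compute in time $2^{\Oh_d(\omega+q)}|\mathcal I|^{\Oh(1)}$ a solution $S$ such that, for every solution $O$,
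\[
w(S)\le(1+dz2^{-q})\,w(O)+\sum_{x\in V}\lambda(x)\,w(O\cap N^-[x]).
\]
\end{theorem}
\begin{proof}
Call a vertex \emph{severed} if it lies in some $Y_t$, and \emph{intact} otherwise. For a node $t$, put $I_t(v)=I(v)\cap A_t$. Put $H_t(v)=H(v)$ if $v\in A_t$, and $H_t(v)=\emptyset$ otherwise. Both sets lie in $V_t$, and both are empty if $v\notin V_t$. At an internal node, each is the disjoint union of the corresponding sets of the children.

A vertex $v$ is \emph{open at $t$} if it is intact and belongs to $B_t$. It is \emph{closed at $t$} if it belongs to $A_t$ and is not open at $t$. We claim that
\begin{equation}\label{eq:closed}
\text{every intact }v\in V_t\setminus B_t\text{ is closed at }t\text{ and has }H_t(v)\cup I_t(v)=\Gamma(v).
\end{equation}
It suffices to show $N^-[v]\subseteq A_t$. Suppose that $u\in N^-[v]\setminus A_t$, and let $s$ be the lowest ancestor of $t$ with $u\in A_s$. Then $v\in X_s$, and $v\notin Y_s$ because $v$ is intact. So $v$ belongs to the boundary of every node after $s$ on the path to $t$, contradicting $v\notin B_t$.

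A \emph{requirement} is a pair $(J,k)$ with $J\subseteq V$ and $0\le k\le|J|$. A set \emph{meets} it if it has at least $k$ vertices in $J$. To \emph{complete} a set $S$ for a list of requirements, we process them in turn, each time adding as many of the cheapest missing vertices of $J$ as are needed. If $S\cup S'$ meets a requirement, then processing that requirement adds weight at most $w(S')$, regardless of what was added before.

We compute a family $\mathcal F_t$ of vertex sets for each node, from the leaves up.

\smallskip\noindent\textbf{Leaf node.}
Complete every subset of $V_t$ for the requirements $(\Gamma(v),\mu(v))$ with $v$ closed at $t$. The results form $\mathcal F_t$.

\smallskip\noindent\textbf{Internal node.}
For $v$ open at $t$, let $Q_t(v)$ be given by Lemma~\ref{lem:round} with $J=I_t(v)$ and $b=b_t(v)$. A \emph{state} is a list made up of the following requirements:
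\begin{enumerate}
\item $(\{x\},1)$ for each $x$ in some subset of $B_t$;
\item $(\Gamma(v),\mu(v))$ for each $v$ closed at $t$;
\item for each $v$ open at $t$, either $(\Gamma(v),\mu(v))$, or the two requirements $(H_t(v),k')$ and $(I_t(v),k)$ for some $0\le k'\le|H_t(v)|$ and $k\in Q_t(v)$.
\end{enumerate}
For each state, complete all sets $S_1\cup S_2$ with $S_i\in\mathcal F_{t_i}$, and put one result of minimum weight into $\mathcal F_t$.

At the root all vertices are closed, so every set in its family is a solution. We return a lightest one. Since $b_t(x)\le2^q$, each $x\in B_t$ accounts for $2^{\Oh_d(\min\{q,1+b_t(x)\})}$ choices in a state. Thus the number of states and the size of each family are $2^{\Oh_d(\omega)}$, and the running time follows.

\smallskip\noindent\textbf{The invariant.}
Fix a solution $O$ and write $W(v)=w(O\cap I(v))$. Say that $S$ \emph{matches} $v$ at $t$ if $|S\cap J|\ge|O\cap J|$ for both $J=H_t(v)$ and $J=I_t(v)$. Call $S$ \emph{good for $t$} if it contains $O\cap B_t$, satisfies every vertex closed at $t$, and satisfies or matches every vertex open at $t$. By \eqref{eq:closed}, this is equivalent to the following three conditions:
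\begin{itemize}
\item[(a)] $O\cap B_t\subseteq S$;
\item[(b)] $S$ satisfies every severed vertex of $A_t$;
\item[(c)] $S$ satisfies, or matches at $t$, every intact vertex of $G$.
\end{itemize}
Indeed, vertices outside $V_t$ are matched trivially, and matching an intact vertex of $V_t\setminus B_t$ implies satisfying it.

Define the \emph{charge} of a node by
\[
\chi(t)=\begin{cases}
\displaystyle\sum_{v\in A_t\text{ severed}}W(v)&\text{if $t$ is a leaf},\\[3ex]
\displaystyle w(O\cap Y_t)+\sum_{v\text{ open at }t}\Bigl(2^{-b_t(v)}W(v)+2^{-q}w(O\cap I_t(v))\Bigr)&\text{otherwise},
\end{cases}
\]
and let $\chi^*(t)$ be the total charge of the subtree rooted at $t$. We prove by induction that $\mathcal F_t$ contains a good set of weight at most $w(O\cap V_t)+\chi^*(t)$.

At a leaf, the set $O\cap V_t$ has properties (a) and (c), so it satisfies the intact closed vertices. For a severed $v\in A_t$ it contains $O\cap H(v)$, so adding $O\cap I(v)$ would satisfy $v$. Its completion is therefore good and adds weight at most $\chi(t)$.

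At an internal node, let $S_1,S_2$ be the sets given by induction and let $S=S_1\cup S_2$. Properties (a) and (b) hold for $S$ because $B_t\subseteq B_{t_1}\cup B_{t_2}$ and $A_t=A_{t_1}\cup A_{t_2}$. If neither $S_1$ nor $S_2$ satisfies an intact vertex, then each matches it at its own node, and so $S$ matches it at $t$. Hence $S$ is good for $t$. Both $S_1$ and $S_2$ contain $O\cap(X_t\setminus Y_t)$, and $w(O\cap V_{t_1})+w(O\cap V_{t_2})=w(O\cap V_t)+w(O\cap X_t)$. It follows that
\[
w(S)\le w(O\cap V_t)+w(O\cap Y_t)+\chi^*(t_1)+\chi^*(t_2).
\]

Now choose a state. In item 1 take the subset $O\cap B_t$. For an open vertex $v$ satisfied by $S$, take $(\Gamma(v),\mu(v))$. Any other open vertex $v$ is matched by $S$, so Lemma~\ref{lem:round} applies. According to its outcome, take either $(\Gamma(v),\mu(v))$, or $k'=|O\cap H_t(v)|$ together with the value $k$ that the lemma provides. Every set that meets all requirements of this state is good for $t$. Completing $S$ for it adds weight at most $\chi(t)-w(O\cap Y_t)$. The set stored for this state is no heavier than that completion, which finishes the induction.

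\smallskip\noindent\textbf{Total charge.}
Each severed vertex lies in $A_t$ for exactly one leaf $t$. So the terms $W(v)$, $w(O\cap Y_t)$ and $2^{-b_t(v)}W(v)$ add up to at most
\[
\sum_x\lambda(x)\bigl(w(O\cap\{x\})+W(x)\bigr)\le\sum_x\lambda(x)\,w(O\cap N^-[x]).
\]
For a fixed $v$, the sets $I_t(v)$ of nodes of equal depth are disjoint, and internal nodes occur at no more than $z$ depths. The remaining terms thus add up to at most $z2^{-q}\sum_vW(v)\le dz2^{-q}w(O)$. The invariant at the root gives the theorem.
\end{proof}

The complete scheme is Algorithm~\ref{alg:main}.

\begin{algorithm}[ht]
\caption{$\mathsf{EPTAS}$ on $K_h$-minor-free graphs}\label{alg:main}
\KwIn{an instance $\mathcal I$ of \LM{} on a $K_h$-minor-free graph $G$, and $\eps\in(0,1]$}
Orient $G$ with outdegrees at most $d=d(h)$, and set $m=2\lceil\log n\rceil$\;
Let $q$ be the least multiple of $4096$ with $q\ge\max\{4097(d+1)/\eps,\ 2\log m\}$\;
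Compute the list of hierarchies of Theorem~\ref{thm:list}\;
\For{each hierarchy in the list}{compute a solution by Theorem~\ref{thm:dp}\;}
\KwRet a lightest of these solutions
\end{algorithm}

\begin{theorem}\label{thm:main}
For every $h$ there is a constant $C_h$ such that \textsc{Weighted Eliminating Illusion} and \textsc{Local Multicover} on $K_h$-minor-free graphs have a deterministic $(1+\eps)$-approximation algorithm with running time $2^{C_h/\eps}\cdot|\mathcal I|^{\Oh(1)}$, for every $\eps\in(0,1]$. The exponent of $|\mathcal I|$ is an absolute constant.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:reduction} it suffices to analyse Algorithm~\ref{alg:main}. Both $m$ and $q$ are at most $2^{q/2}$, and $q\ge4096$. So $z=5(m+q)$ satisfies $z\le10\cdot2^{q/2}\le2^q/q$, and Theorem~\ref{thm:dp} applies to every hierarchy in the list.

Let $O$ be an optimal solution. Each vertex belongs to at most $d+1$ of the sets $N^-[x]$, so $\sum_xw(O\cap N^-[x])\le(d+1)w(O)$. Averaging the bound of Theorem~\ref{thm:dp} over the list shows that the returned solution has weight at most
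\[
\Bigl(1+\frac dq+\frac{4096(d+1)}{q}\Bigr)w(O)\le(1+\eps)\,w(O).
\]

The running time is $2^{\Oh_h(q)}|\mathcal I|^{\Oh(1)}$. As $q=\Oh_h(1/\eps+\log m)$, the first factor is $2^{\Oh_h(1/\eps)}m^{\Oh_h(1)}$. Finally, $m=\Oh(\log n)$ gives $m^{\Oh_h(1)}=\Oh_h(n)$, and constant factors depending on $h$ are absorbed by $2^{C_h/\eps}$.
\end{proof}

Taking $\eps=1/\lceil\log n\rceil$ gives the first of the following corollaries. The second holds because graphs of treewidth at most $k$ are $K_{k+2}$-minor-free.

\begin{corollary}
For every fixed $h$, weighted \EI{} and weighted \textsc{Total Vector Domination} on $K_h$-minor-free graphs can be approximated within a factor of $1+1/\log n$ in polynomial time.
\end{corollary}

\begin{corollary}
There is a function $g$ such that, given $k$, both problems on graphs of treewidth at most $k$ can be approximated within a factor of $1+\eps$ in time $2^{g(k)/\eps}|\mathcal I|^{\Oh(1)}$.
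\end{corollary}

\section{Conclusion}

On planar networks, and on $K_h$-minor-free networks for every fixed $h\ge5$, the best possible dependence on $\eps$ of an efficient approximation scheme for \EI{} is $2^{\Theta(1/\eps)}$, assuming Gap-ETH. Neither weights nor arbitrary demands change this. Our polynomial factor is far from linear, mainly because we build many hierarchies. We leave open whether time $2^{\Oh(1/\eps)}n$ is attainable, and what the best dependence on $h$ is.

\end{document}
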